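# Stopping Convex SGD When Iterations No Longer Pay: Prophet Inequalities with Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified stopping rules for stochastic gradient descent (SGD) wait until a prescribed accuracy has been proved. They do not determine whether the wait was worth its cost. We charge a price $c$ per iteration and define the total loss of an iterate as its optimality gap plus the price paid to reach it. The benchmark $\mathrm{OPT}$ is the smallest total loss on the entire realized trajectory, including its future.

We consider convex objectives that are bounded below, light-tailed stochastic gradients of scale $G$, and predictable nonincreasing stepsizes. We construct a rule whose total loss is, with high probability, at most $\mathrm{OPT}+O(\sqrt{\nu\,\mathrm{OPT}}+\nu+c)$. Here $\nu$ is the noise level of the run: the stepsize times $G^2$, up to a logarithm. The ratio to the hindsight optimum is therefore close to one whenever $\mathrm{OPT}$ is large compared with $\nu+c$. The only problem constant that the rule uses is a sub-Gaussian bound on the noise. It needs no diameter, smoothness or curvature, and no minimizer has to exist.

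For stepsizes proportional to $t^{-\gamma}$ with $0<\gamma\le1$, the same rule improves the leading error term to $\nu^{2/3}\mathrm{OPT}^{1/3}$. Lower bounds show that the exponent $1/2$ is optimal for constant stepsizes, and that $1/3$ is optimal for each of these decaying schedules.

## 1 Introduction

Anyone who runs SGD has to decide repeatedly whether more iterations are worth their cost. Aolaritei and Jordan [1] asked how this decision can be justified from the observed trajectory. They built confidence sequences for the optimization error and proposed to stop when the bound falls below a tolerance $\varepsilon$.

An accuracy certificate settles only part of that question. A run may become accurate long before its accuracy can be certified. It may also be far from optimal and yet progress so slowly that continuing is wasteful. The tolerance that balances error against computation depends on the unknown objective, so choosing $\varepsilon$ in advance is much like choosing a horizon in advance.

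A direct approach is to put a price on computation and compare a stopping rule with an observer who sees the whole run before deciding. This observer knows the objective and all future noise, and selects the iterate with the best tradeoff. We ask:

> *Can a rule that sees only the past of the trajectory stop almost as well as one that sees all of it?*

For convex objectives it can, up to an error governed by the noise level of the run, and we determine the worst-case order of this error up to a logarithm. The rule rests on a certificate about the future: the distance that SGD has recently travelled bounds its progress at every later horizon.

### 1.1 Problem formulation

Let $\mathcal X\subseteq\mathbb R^d$ be nonempty, closed and convex. Let $f:\mathcal X\to\mathbb R$ be convex and lower semicontinuous, with $f_{\inf}:=\inf_{\mathcal X}f>-\infty$. From a fixed $x_1\in\mathcal X$, projected SGD generates
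$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t).$$
Write $\mathcal F_t$ for the $\sigma$-field generated by $g_1,\dots,g_t$.

**Assumption 1.1 (Stepsizes).** Each $\eta_t$ is positive and $\mathcal F_{t-1}$-measurable, and $\eta_{t+1}\le\eta_t$.

**Assumption 1.2 (Stochastic gradients).** There are constants $G\ge\sigma>0$ such that, almost surely for all $t$:

1. $\bar g_t:=\mathbb E[g_t\mid\mathcal F_{t-1}]$ is a subgradient of $f$ at $x_t$;
2. $\xi_t:=g_t-\bar g_t$ satisfies $\mathbb E[e^{\langle u,\xi_t\rangle}\mid\mathcal F_{t-1}]\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^d$;
3. $\mathbb E[e^{\|g_t\|^2/G^2}\mid\mathcal F_{t-1}]\le e$.

The first two conditions are the noise model of [1]. If also $\|\bar g_t\|\le G_0$, the third holds with $G^2=4G_0^2+8d\sigma^2$. If $\|g_t\|\le G$, the last two hold with $\sigma=G$. Our rule knows $\sigma$ but not $G$.

**Definition 1.3 (Total loss and regret).** For a price $c>0$, let
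$$L_t:=f(x_t)-f_{\inf}+ct,\qquad \mathrm{OPT}:=\min_{t\ge1}L_t,$$
and set $L_\infty:=\infty$. A *stopping rule* $\tau$ decides whether to return $x_t$ after observing $g_1,\dots,g_{t-1}$. Its *regret* is $L_\tau-\mathrm{OPT}$.

The minimum is attained because $L_t\ge ct$. It is random, and a stopping rule observes none of the values $L_t$.

### 1.2 Contributions

The upper bounds below hold under Assumptions 1.1 and 1.2, on one event of probability at least $1-\alpha$.

**(i) A certificate for future progress.** We construct an observable process $U_t$ that bounds the future decrease of $f$ per iteration, up to noise terms. The bound holds simultaneously for all present times and all later horizons (Theorem 2.1).

**(ii) Prophet inequalities.** Stopping when $U_t\le c$ gives regret $O(\sqrt{\nu\,\mathrm{OPT}}+\nu+c)$, where $\nu$ is the noise level defined in (2). For $\eta_t=\eta_1t^{-\gamma}$ with $0<\gamma\le1$, the regret is $O(\nu^{2/3}\mathrm{OPT}^{1/3}+\nu+c)$, with a constant depending on $\gamma$ (Theorem 3.1). These bounds hold for all prices at once, and the dimension enters only through $G$.

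**(iii) Optimality of the exponents.** For $\alpha\le1/25$, every rule has worst-case regret of these orders, up to a logarithm, under constant and polynomial stepsizes respectively. The hard instances are one-dimensional, with $c$ below the noise level and $\mathrm{OPT}$ above it (Theorem 3.4).

### 1.3 Related work

**Accuracy certificates.** Lan, Nemirovski and Shapiro [2] validate stochastic approximation at a fixed horizon. The time-uniform convex certificate of [1] uses a known diameter. Its successor [3] obtains faster rates from a known strong convexity constant, and further anytime-valid envelopes are developed in [4]. These results bound the current error. They do not compare the stopping time with the best one.

**Diagnostics and early stopping.** Pflug [5] and Chee and Toulis [6] use inner products of successive gradients to detect the end of the transient phase. Pesme, Dieuleveut and Flammarion [7] propose monitoring the distance travelled, and analyze this for quadratics. Our statistic is of their type. For linear inverse problems, residual-based stopping has statistical optimality guarantees [8, 9].

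**Optimal stopping.** Pricing observations goes back to Wald [10], and pricing computation is standard in the control of anytime algorithms [11]. Comparison with a clairvoyant observer is the subject of prophet inequalities [12]. In their classical form the rewards are observed and their laws are known. Neither is true here. Our scan over windows follows the pattern of Page's test [13].

**Closest related work.** Barzilai, Shamir and Zamani [14], also motivated by stopping, prove that deterministic gradient descent on an $L$-smooth convex function has diminishing returns when $\eta\le1.75/L$. Stopping at the first unprofitable step is then optimal up to one iteration. They observe that diminishing returns can fail without smoothness, and noise destroys the property as well.

We recover an approximate version by comparing SGD with the proximal point method, whose monotonicity properties are classical [15]. Beretta et al. [16] also follow proximal trajectories over time intervals to study the last iterate. Our Lemma 4.3 is a windowed last-iterate estimate in the line of [16, 17, 18], proved here in the form that we need. To our knowledge, no earlier stopping rule for general convex SGD has a guarantee against the hindsight optimum.

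### 1.4 Organization and notation

Section 2 constructs the certificate, and Section 3 states the regret bounds. Section 4 proves the upper bounds. The Appendix proves the lower bound.

The letter $C$ denotes a universal constant and $C_\gamma$ a constant depending only on $\gamma$. Both may change from line to line. We write $a^\pm=\max\{\pm a,0\}$. Throughout, $\alpha\in(0,1/2]$ and $\ell_t:=\log(2t^3/\alpha)\ge1$.

## 2 Anytime-Valid Bounds on Future Progress

A *window* is a pair of integers $(s,t)$ with $1\le s<t$. It is *regular* if $\eta_s\le2\eta_{t-1}$. Windows of length one are regular, and so are subwindows of regular windows. Define
$$S(s,t):=\sum_{r=s}^{t-1}\eta_r,\qquad Q(s,t):=\sum_{r=s}^{t-1}\eta_r^2\|g_r\|^2,\qquad b(s,t):=\sqrt{2Q(s,t)+8\sigma^2\eta_s^2(t-s)\ell_t}.$$
For $t\ge2$, the certificate is
$$U_t:=\min_{s:\,(s,t)\text{ regular}}U(s,t),\qquad U(s,t):=\frac{\big(\|x_t-x_s\|+b(s,t)\big)^2}{(t-s)\,S(s,t)}.\tag{1}$$

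To interpret (1), consider noiseless descent along a slope $u$ with constant stepsize $\eta$. Without the term $b$, the ratio equals $\eta u^2$, which is the decrease of $f$ per iteration. The term $b$ allows for noise and for oscillation across kinks.

For the analysis, put $\nu(s,t):=\eta_sG^2\ell_t$.

**Theorem 2.1 (Certificate for future progress).** Under Assumptions 1.1 and 1.2, there is an event $\mathcal E$ of probability at least $1-\alpha$ on which, for every regular window $(s,t)$ and every $T\ge t$,
$$f(x_t)-f(x_T)\le U(s,t)\frac{S(t,T)}{\eta_{t-1}}+C\Big(\sqrt{U(s,t)\,\nu(s,T)\,(T-s)}+\nu(s,t)\Big).$$

For the minimizing window, the first term is at most $U_t\,(T-t)$. Its coefficient is exactly one, which is what makes a competitive ratio near one possible.

## 3 Stopping Rules and Their Regret

### 3.1 Upper bounds

We stop once the certified gain per iteration no longer exceeds the price:
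$$\tau:=\inf\{t\ge2:\ U_t\le c\}.$$

**Theorem 3.1 (Prophet inequalities for SGD).** Suppose Assumptions 1.1 and 1.2 hold. On the event $\mathcal E$, for every $c>0$, the time $\tau$ is finite and the following holds. Let $T^\star$ be any minimizer of $L_t$, and set
$$\eta_\star:=\eta_{\min\{T^\star,\,\tau-1\}},\qquad \nu:=\eta_\star G^2\log\frac{\mathrm{OPT}+\eta_\star G^2}{c\,\alpha}.\tag{2}$$

(i) For all stepsizes allowed by Assumption 1.1,
$$L_\tau\le\mathrm{OPT}+C\big(\sqrt{\nu\,\mathrm{OPT}}+\nu\big)+2c.$$

(ii) If $\eta_t=\eta_1t^{-\gamma}$ with $0<\gamma\le1$, then
$$L_\tau\le\mathrm{OPT}+C_\gamma\big(\nu^{2/3}\,\mathrm{OPT}^{1/3}+\nu+c\big).$$

Both bounds remain true with $\eta_1$ in place of $\eta_\star$.

**Remark 3.2 (Two limiting regimes).** Take a constant stepsize $\eta\to0$ with $c/\eta$ fixed. Since $\mathrm{OPT}\le L_1$, the regret is $O(\sqrt{\eta\log(1/\eta)})$ on every fixed problem.

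Alternatively, fix $\eta_t=\eta_1t^{-\gamma}$ and let $c\to0$. Suppose the gaps $f(x_t)-f_{\inf}$ are positive and equal $t^{-\beta+o(1)}$, with $0<\beta<\gamma$. Then $T^\star$ grows polynomially in $1/c$. The time $\tau$ grows at least polynomially too, because $U_t\ge8\sigma^2\eta_t/t$. With $t=\min\{T^\star,\tau-1\}$ we obtain $\nu=t^{-\gamma+o(1)}$, whereas $L_\tau\ge t^{-\beta+o(1)}$ and $L_\tau\ge c\tau$. Hence $L_\tau/\mathrm{OPT}\to1$ on $\mathcal E$.

**Remark 3.3 (Comparison with accuracy-based stopping).** On $\mathcal X=[0,R]$ with $x_1=0$, consider two problems. The first is $f=0$ with $g_t=\pm G$ at random. The second is $f(x)=G(R-x)$ with $g_t=-G$. Take a constant stepsize $\eta$ and $c\le\eta G^2/2$.

The convex certificate of [1] depends on the gradients only through their norms, so it stops at the same time on both problems. Whatever the tolerance, its regret on one of them grows at least linearly in $R$. The regret of our rule is bounded in $R$ on the first problem and is $O(\sqrt{R\log R})$ on the second.

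### 3.2 Lower bounds

**Theorem 3.4 (Optimality of the exponents).** There is a universal constant $C_0$ with the following property. Let $\eta_t=\eta_1t^{-\gamma}$ with $0\le\gamma\le1$. Let $\alpha\le1/25$, $\sigma,c>0$ and $T\in\mathbb N$. Put $\nu_0:=\eta_T\sigma^2\log(1/\alpha)$, and suppose that
$$c\le\eta_T\sigma^2,\qquad cT\ge C_0\nu_0.$$
Let $\tau'$ be any stopping rule, possibly randomized and depending on all these parameters. Then there is a convex problem on $\mathcal X=\mathbb R$, satisfying Assumption 1.2 with $G=4\sigma$, on which $cT\le\mathrm{OPT}\le5cT$ and, with probability greater than $\alpha$,
$$L_{\tau'}-\mathrm{OPT}\ \ge\ \frac1{C_0}\begin{cases}\nu_0^{1/2}(cT)^{1/2},&\gamma=0,\\[2pt] \nu_0^{2/3}(cT)^{1/3},&0<\gamma\le1.\end{cases}$$

On these instances our rule has $\tau>T$, and one may take $T^\star\ge T$. Hence $\nu\le C\eta_T\sigma^2\log(T/\alpha)$. Up to constants, the upper and lower bounds therefore differ by at most the factor $\log(T/\alpha)/\log(1/\alpha)$, which is bounded when $\alpha\le1/T$. Taking $cT$ of order $\nu_0$ also shows that no rule can guarantee a ratio arbitrarily close to one when $\mathrm{OPT}$ is comparable with the noise level.

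**Remark 3.5 (Why two exponents?).** With a constant stepsize, gain and price can stay nearly balanced for the whole run, so noise accumulates over all $t$ steps. With a decaying stepsize, missing the balance point by $n$ steps costs about $cn^2/t$. The noise over those steps is worth about $\sqrt{c\nu n}$. The two are equal at the value $\nu^{2/3}(ct)^{1/3}$, as in cube-root asymptotics [19].

**Remark 3.6 (Scope).** The benchmark consists of the iterates of the given run. It does not include their averages or runs with other stepsizes. The rule does not certify $\varepsilon$-optimality. Convexity cannot simply be dropped, since a nonconvex objective can hide an arbitrarily long descent behind a plateau. Finally, evaluating (1) as written requires storing the iterates in the current regular windows.

## 4 Proofs of Theorems 2.1 and 3.1

From each time $s$ we start a proximal point sequence, called the *shadow* of SGD. The rule never computes it. The shadow has diminishing returns, and we show that SGD stays close to it.

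### 4.1 Proof of Theorem 2.1

**Step 1: The shadow.** Extend $f$ by $+\infty$ outside $\mathcal X$. For a start time $s$, set $p_s:=x_s$ and, for $r\ge s$,
$$p_{r+1}:=\arg\min_y\Big\{f(y)+\frac{\|y-p_r\|^2}{2\eta_r}\Big\},\qquad v_r:=\frac{p_r-p_{r+1}}{\eta_r}\in\partial f(p_{r+1}),\qquad u_r:=\|v_r\|.$$
Put $w_r:=S(s,r)+S(s,r+1)$, where $S(s,s)=0$.

**Lemma 4.1 (Proximal inequalities).** For all $y\in\mathcal X$, $r\ge s$ and $t>s$:

(a) $\|p_{r+1}-y\|^2\le\|p_r-y\|^2+2\eta_r\big(f(y)-f(p_{r+1})\big)-\eta_r^2u_r^2$.

(b) $u_{r+1}\le u_r$ and $f(p_r)-f(p_{r+1})\ge\eta_ru_r^2$. If $r>s$, then also $f(p_r)-f(p_{r+1})\le\eta_ru_{r-1}^2$.

(c) $f(p_t)\le f(y)+\|x_s-y\|^2/(2S(s,t))$.

(d) $\|p_t-p_s\|^2\ge\sum_{r=s}^{t-1}w_r\eta_ru_r^2$. Consequently $u_{q-1}S(s,q)\le\|p_t-p_s\|$ for $s<q\le t$.

*Proof.* For (a), expand $\|p_{r+1}+\eta_rv_r-y\|^2$ and use $v_r\in\partial f(p_{r+1})$.

The subgradient inequalities at $p_{r+1}$ and, when $r>s$, at $p_r$ give
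$$\eta_ru_r^2\le f(p_r)-f(p_{r+1})\le\eta_r\langle v_{r-1},v_r\rangle\le\eta_ru_{r-1}u_r.$$
This proves (b). Summing (a) and using $f(p_{r+1})\ge f(p_t)$ for $r<t$ proves (c).

Finally, sum (a) with $y=p_t$ and apply (b):
$$\|p_s-p_t\|^2\ge\sum_{r=s}^{t-1}\Big(\eta_r^2u_r^2+2\eta_r\sum_{q=r+1}^{t-1}\eta_qu_q^2\Big)=\sum_{r=s}^{t-1}w_r\eta_ru_r^2.$$
The last claim follows because $\sum_{r=s}^{q-1}w_r\eta_r=S(s,q)^2$ and $u_r$ is nonincreasing. ∎

**Step 2: SGD tracks every shadow.** Let $\rho(s,t):=\|x_t-p_t\|$, where the shadow starts at $s$.

**Lemma 4.2 (Tracking).** For every window $(s,t)$, with $n=t-s$,
$$\mathbb E\Big[\exp\Big(\frac{\rho(s,t)^2-2Q(s,t)}{8\sigma^2\eta_s^2n}\Big)\,\Big|\,\mathcal F_{s-1}\Big]\le1.$$

*Proof.* Let $D_r:=\|x_r-p_r\|^2$ and $z_r:=x_r-p_{r+1}$. Both are $\mathcal F_{r-1}$-measurable. Lemma 4.1(a) with $y=x_r$ gives
$$\|z_r\|^2\le D_r+2\eta_r\big(f(x_r)-f(p_{r+1})\big)-\eta_r^2u_r^2.$$
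Nonexpansiveness of the projection gives $D_{r+1}\le\|z_r-\eta_rg_r\|^2$. Also $\langle\bar g_r,z_r\rangle\ge f(x_r)-f(p_{r+1})$. When these inequalities are combined, the function values cancel:
$$D_{r+1}\le D_r-2\eta_r\langle\xi_r,z_r\rangle+\eta_r^2\|g_r\|^2-\eta_r^2u_r^2.$$

Put $a:=4\sigma^2\eta_s^2$. Since $\|z_r\|^2\le2D_r+2\eta_r^2u_r^2$ and $\eta_r\le\eta_s$, the sub-Gaussian condition gives, for $\mathcal F_{r-1}$-measurable $\lambda>0$,
$$\mathbb E\big[e^{\lambda(D_{r+1}-\eta_r^2\|g_r\|^2)}\mid\mathcal F_{r-1}\big]\le\exp\big(\lambda(1+a\lambda)D_r-\lambda(1-a\lambda)\eta_r^2u_r^2\big).$$
Choose $\lambda_r:=1/(a(n+r-s))$. Then $a\lambda_{r+1}\le1$ and $\lambda_{r+1}(1+a\lambda_{r+1})\le\lambda_r$. Hence
$$\exp\Big(\lambda_rD_r-\sum_{q=s}^{r-1}\lambda_{q+1}\eta_q^2\|g_q\|^2\Big),\qquad s\le r\le t,$$
is a supermartingale for $(\mathcal F_{r-1})$ with initial value one. To conclude, use $\lambda_t=1/(2an)$ and $\lambda_{q+1}\le2\lambda_t$. ∎

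Convexity of the exponential and Assumption 1.2 give $\mathbb E[e^{Q(s,t)/(G^2\eta_s^2n)}\mid\mathcal F_{s-1}]\le e$. Define
$$Z(s,t):=\frac{\rho(s,t)^2}{10G^2\eta_s^2n}.$$
This is a convex combination of the exponent in Lemma 4.2, of $Q(s,t)/(G^2\eta_s^2n)$, and of zero. The first two weights are $4\sigma^2/(5G^2)$ and $1/5$. Therefore $\mathbb E[e^{Z(s,t)}\mid\mathcal F_{s-1}]\le e$.

Next, split each window into blocks that shrink toward $t$. Put $J:=\lfloor\log_2(n+1)\rfloor$, $t_j:=t-2^j+1$ for $0\le j<J$, and $t_J:=s$. For $1\le j\le J$, block $j$ is $(t_j,t_{j-1})$. The block lengths satisfy $n_1=1$, $n_j\le6n_{j-1}$ and $n_J\ge n/2$.

Let $\mathcal E$ be the event that, for every window,
$$\rho(s,t)\le b(s,t),\qquad Q(s,t)\le G^2\eta_s^2n(1+\ell_t),\qquad\sum_{j=1}^JZ(t_j,t_{j-1})\le J+\ell_t.\tag{3}$$
By Markov's inequality and the tower property, each inequality fails with probability at most $e^{-\ell_t}$. Thus
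$$\mathbb P(\mathcal E^{\mathrm c})\le\frac{3\alpha}2\sum_{t\ge2}t^{-2}\le\alpha.$$
Jensen's inequality gives $\|\bar g_t\|\le G$ almost surely. We discard the null set on which this bound or the subgradient property fails.

The rest of Section 4 is deterministic and takes place on $\mathcal E$. There,
$$\rho(s,t)\le b(s,t)\le B(s,t):=4\sqrt{\eta_s\,\nu(s,t)\,(t-s)}.\tag{4}$$
The bound $B$ can only decrease when we pass to a subwindow.

**Step 3: From distances to function values.** The Lipschitz estimate $f(x_t)\le f(p_t)+GB(s,t)$ is too weak when the shadow moves much more slowly than $G$. We show instead that SGD reaches the value of its shadow after a short lag.

**Lemma 4.3 (Current iterate).** For every regular window $(s,t)$ and every $y\in\mathcal X$,
$$f(x_t)\le f(y)+\frac{\|x_s-y\|^2}{S(s,t)}+C\nu(s,t).$$

*Proof.* Write $S_j,\rho_j,Z_j$ for the quantities attached to block $j$, and let
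$$A_j:=\inf_{y'}\Big\{f(y')+\frac{\|x_{t_j}-y'\|^2}{2S_j}\Big\}.$$
By Lemma 4.1(c), the shadow on block $j$ ends at a point of value at most $A_j$. That point is at distance $\rho_j$ from $x_{t_{j-1}}$. Regularity gives $S_{j-1}\ge\eta_sn_{j-1}/2$, so for $j\ge2$,
$$A_{j-1}\le A_j+\frac{\rho_j^2}{2S_{j-1}}\le A_j+60\eta_sG^2Z_j.$$
On block $1$, the bound $\|\bar g_t\|\le G$ gives
$$f(x_t)\le A_1+G\rho_1\le A_1+\eta_sG^2(1+60Z_1).$$
Add these inequalities, and use (3), $J\le\ell_t$ and $S_J\ge S(s,t)/2$. ∎

**Lemma 4.4 (Short lag).** Let $(s,t)$ be regular, $n=t-s$ and $\kappa>0$. Put $W:=\sqrt{\kappa\,\nu(s,t)\,n}+\nu(s,t)$. There is an integer $k\in[0,n/2]$ such that the shadow started at $s$ satisfies
$$\kappa k\le W,\qquad f(x_t)\le f(p_{t-k})+CW.$$

*Proof.* Write $\bar\nu=\nu(s,t)$ and take $k:=\min\{\lfloor n/2\rfloor,\lfloor\sqrt{\bar\nu n/\kappa}\rfloor\}$. Then $\kappa k\le W$.

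If $k\ge1$, apply Lemma 4.3 on $(t-k,t)$ with $y=p_{t-k}$. By (4), the distance term is at most
$$\frac{B(s,t)^2}{\eta_sk/2}=\frac{32\bar\nu n}k\le32\max\{3\bar\nu,\,2\sqrt{\kappa\bar\nu n}\}.$$
If $k=0$, then $n=1$ or $\bar\nu n<\kappa$. In both cases $f(x_t)-f(p_t)\le GB(s,t)\le4\bar\nu\sqrt n\le4W$. ∎

**Step 4: Bounding future progress.** Fix a regular window and its shadow. Write $U=U(s,t)$, $S=S(s,t)$ and $\bar u:=(\|x_t-x_s\|+b(s,t))/S$. Then
$$\|p_t-p_s\|\le\bar uS,\qquad\bar u^2=\frac{Un}S\le\frac U{\eta_{t-1}}\le\frac{2U}{\eta_s}.$$
Take $k$ and $W$ from Lemma 4.4 with $\kappa=U$. Since $S(s,t-k)\ge S/2$, Lemma 4.1(d) gives $u_{t-k-1}\le2\bar u$ and $u_{t-1}\le\bar u$. Therefore
$$\begin{aligned}
f(x_t)-f(p_{t-k})&\le CW,\\
f(p_{t-k})-f(p_t)&\le4\bar u^2\eta_sk\le8W,\\
f(p_t)-f(p_T)&\le\bar u^2S(t,T)\le U\,S(t,T)/\eta_{t-1},\\
f(p_T)-f(x_T)&\le\bar u\,B(s,T)\le C\sqrt{U\,\nu(s,T)\,(T-s)}.
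\end{aligned}$$
The middle two lines use Lemma 4.1(b). The last uses $v_{T-1}\in\partial f(p_T)$ and (4). Adding the four lines proves Theorem 2.1. ∎

### 4.2 Proof of Theorem 3.1

Theorem 2.1 limits the loss from stopping early. We first establish a counterpart for stopping late.

**Step 1: Few unprofitable steps precede $\tau$.** For the shadow started at $s$, let
$$\Delta_r:=c-\eta_ru_r^2.$$
By Lemma 4.1(b), $\Delta_r$ bounds from above the change in the shadow's total loss at step $r$. It is nondecreasing in $r$.

**Lemma 4.5 (Cost of delay).** Let $(s,t)$ be regular with $t\le\tau$, and put $n=t-s$. Let $I$ consist of the first $\lceil n/2\rceil$ integers in $[s,t)$. Then
$$\sum_{r=s}^{t-1}\Delta_r^+\le34\sqrt{c\,\nu(s,t)\,n}+c\,\mathbf 1_{\{t=\tau\}},\tag{5}$$
$$L_t\le L_s+C\Big(\sqrt{c\,\nu(s,t)\,n}+\nu(s,t)\Big)+2c\,\mathbf 1_{\{t=\tau\}}-\sum_{r\in I}|\Delta_r|.\tag{6}$$

*Proof.* Let $t':=\min\{t,\tau-1\}$. Since $\Delta_r\le c$, for (5) it suffices to bound the sum over $r<t'$. Let $q$ be the first index in $[s,t')$ with $\Delta_q>0$. If there is none, that sum vanishes.

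The window $(q,t')$ is regular and $t'<\tau$, so $U(q,t')>c$. By Cauchy–Schwarz and (4),
$$\sum_{r=q}^{t'-1}\sqrt{c\eta_r}\le\sqrt{c(t'-q)S(q,t')}<\|x_{t'}-x_q\|+b(q,t')\le\sum_{r=q}^{t'-1}\eta_ru_r+3B(s,t).$$
For $q\le r<t'$ we have $u_r<\sqrt{c/\eta_r}\le\sqrt{2c/\eta_s}$. Hence
$$\Delta_r=\big(\sqrt{c\eta_r}-\eta_ru_r\big)\big(\sqrt{c/\eta_r}+u_r\big)\le2\sqrt{2c/\eta_s}\,\big(\sqrt{c\eta_r}-\eta_ru_r\big).$$
Summing proves (5), because $24\sqrt2<34$.

Lemma 4.4 with $\kappa=c$ now gives
$$L_t\le f(p_{t-k})-f_{\inf}+c(t-k)+CW\le L_s+\sum_{r=s}^{t-k-1}\Delta_r+CW.$$
The range of summation contains $I$. Writing $\Delta_r=2\Delta_r^+-|\Delta_r|$ and applying (5) proves (6). ∎

**Step 2: Proof of part (i).** Let $T<t\le\tau$ with $t$ finite. Split $(T,t)$ from left to right into regular windows, each as long as possible. The initial stepsize at least halves from one window to the next. Sum (6) over these windows and apply Cauchy–Schwarz:
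$$L_t\le L_T+C\Big(\sqrt{c\,\nu(T,t)\,t}+\nu(T,t)\Big)+2c.\tag{7}$$
For $T=1$ the right side is $o(t)$, whereas $L_t\ge ct$. Thus $\tau<\infty$.

Put $M:=\max\{\tau,T^\star\}$ and $\nu':=\eta_\star G^2\ell_M$. If $T^\star<\tau$, apply (7). Otherwise apply Theorem 2.1 to a regular window $(s,\tau)$ with $U(s,\tau)\le c$, noting that $\eta_s\le2\eta_\star$. In both cases,
$$L_\tau\le\mathrm{OPT}+C\big(\sqrt{\nu'cM}+\nu'\big)+2c.\tag{8}$$

We have $cM\le L_\tau$ and $c\le\mathrm{OPT}$, so (8) implies $cM\le6\,\mathrm{OPT}+C\nu'$. With $N:=(\mathrm{OPT}+\eta_\star G^2)/c\ge1$, this gives $M\le CN\ell_M$. Therefore
$$\ell_M\le\log(2/\alpha)+3\log(CN)+3\log\ell_M.$$
It follows that $\ell_M\le C\log(N/\alpha)$, that is, $\nu'\le C\nu$. Substituting the bounds on $cM$ and $\nu'$ into (8) proves (i).

**Step 3: Decaying stepsizes prevent a long balance.** From now on $\eta_t=\eta_1t^{-\gamma}$ with $0<\gamma\le1$. For $t\le M$, write
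$$\nu_t:=\eta_tG^2\ell_M,\qquad\Phi_t:=\nu_t^{2/3}(ct)^{1/3}+\nu_t+c.$$
A regular window ending at $t\le M$ has $\nu(s,t)\le4\nu_t$. Young's inequality gives, for every $\epsilon>0$ and a constant $C(\epsilon)$,
$$\sqrt{c\nu_tn}=\Big(\frac{cn^2}t\Big)^{1/4}\big(\nu_t^{2/3}(ct)^{1/3}\big)^{3/4}\le\epsilon\frac{cn^2}t+C(\epsilon)\,\Phi_t.\tag{9}$$

For $s\le r<r'<t$, put $\varphi:=\eta_{r'}/\eta_r\le1-\gamma(r'-r)/t$. Since $u_{r'}\le u_r$,
$$|\Delta_r|+|\Delta_{r'}|\ge\Delta_{r'}-\varphi\Delta_r\ge c(1-\varphi)\ge\frac{\gamma c(r'-r)}t.$$
A set of $j$ consecutive integers contains $\lfloor j/2\rfloor$ disjoint pairs at distance $\lceil j/2\rceil$. Hence, with $n=t-s$, every set $I'$ of $\lceil n/2\rceil$ consecutive integers in $[s,t)$ satisfies
$$\sum_{r\in I'}|\Delta_r|\ge\frac{\gamma cn^2}{16t}-c.\tag{10}$$

Write $T=T^\star$. The next two steps show that $L_\tau\le L_T+C_\gamma\Phi_{\min\{\tau,T\}}$. This proves (ii), because $\nu_{\min\{\tau,T\}}\le\nu'\le C\nu$ and $cT\le\mathrm{OPT}$.

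**Step 4: The case $T<\tau$.** By (6), (9) and (10), every regular window with $t\le\tau$ satisfies
$$L_t\le L_s+C_\gamma\Phi_t-\frac{\gamma c(t-s)^2}{32t}.\tag{11}$$
If $\tau\le2T$, then $(T,\tau)$ is regular and $\Phi_\tau\le2\Phi_T$, so we are done.

Otherwise choose $m\ge2$ with $2^{m-1}T<\tau\le2^mT$. Put $T_j:=2^jT$ for $j<m$ and $T_m:=\tau$, and sum (11) over the windows $(T_{j-1},T_j)$. The subtracted terms total at least
$$\frac{\gamma c}{128}\sum_{j=1}^{m-1}T_j\ge\frac{\gamma c}{384}\sum_{j=1}^mT_j.$$
By Young's inequality, $C_\gamma\Phi_t\le\gamma ct/768+C'_\gamma(\nu_t+c)$. Therefore
$$L_\tau-L_T\le C'_\gamma\sum_{j=1}^m\nu_{T_j}+c\sum_{j=1}^m\Big(C'_\gamma-\frac{\gamma T_j}{768}\Big).$$
Since $T_j\ge2^{j-1}T$, the first sum is dominated by a geometric series starting at $\nu_T$. In the second sum, the number of positive terms is bounded in terms of $\gamma$. The right side is thus at most $C_\gamma(\nu_T+c)$.

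**Step 5: The case $T\ge\tau$.** Let $(s,\tau)$ be regular with $U(s,\tau)\le c$, and write $n=\tau-s$ and $S=S(s,\tau)$. We first show that this window is short.

Monotonicity of the stepsizes gives $S(s,s+i)\ge iS/n$ for $0\le i\le n$. Hence
$$(2i+1)S/n\le w_{s+i}\le2S\qquad(0\le i<n).$$
By Lemma 4.1(d), (4) and the stopping condition,
$$\sum_{r=s}^{\tau-1}w_r\eta_ru_r^2\le\|p_\tau-p_s\|^2\le cnS\le c\sum_{r=s}^{\tau-1}w_r.$$
Equivalently, $\sum w_r\Delta_r^-\le\sum w_r\Delta_r^+$. On the set $I'$ of the last $\lceil n/2\rceil$ indices we have $w_r\ge S$, so
$$\sum_{r\in I'}|\Delta_r|\le3\sum_{r=s}^{\tau-1}\Delta_r^+.$$
Combining this with (5) and (10) gives $\gamma cn^2/\tau\le C(\sqrt{c\nu_\tau n}+c)$. Two applications of (9) yield first $cn^2/\tau\le C_\gamma\Phi_\tau$, and then
$$\sqrt{c\nu_\tau n}\le C_\gamma\Phi_\tau.\tag{12}$$

Now put $j:=T-\tau$. For $\tau\le r<T$ we have $1-\eta_r/\eta_{\tau-1}\ge\gamma(r-\tau+1)/T$. Also $\nu(s,T)\le4\nu_\tau$. Theorem 2.1 and (12) therefore give
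$$L_\tau-L_T\le C_\gamma\Phi_\tau+C\sqrt{c\nu_\tau j}-\frac{\gamma cj^2}{2T}.$$
If $T\le2\tau$, the last two terms sum to at most $C_\gamma\Phi_\tau$, by (9). If $T>2\tau$, they sum to at most $C\sqrt{c\nu_\tau j}-\gamma cj/4\le C_\gamma\nu_\tau$. This completes the proof. ∎

## References

1. L. Aolaritei and M. I. Jordan. Stopping rules for stochastic gradient descent via anytime-valid confidence sequences. arXiv:2512.13123, 2025.
2. G. Lan, A. Nemirovski and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Math. Program.* 134, 2012.
3. L. Aolaritei, L. Lévy, F. Bach and M. I. Jordan. Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules. arXiv:2608.25551, 2026.
4. S. Bonnerjee and A. Ramdas. A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570, 2026.
5. G. Pflug. On the determination of the step size in stochastic quasigradient methods. IIASA report, 1983.
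6. J. Chee and P. Toulis. Convergence diagnostics for stochastic gradient descent with constant step size. arXiv:1710.06382, 2017.
7. S. Pesme, A. Dieuleveut and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*, 2020.
8. G. Blanchard, M. Hoffmann and M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 6, 2018.
9. T. Jahn, L. Pillaud-Vivien and A. Schertzer. Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273, 2026.
10. A. Wald. *Statistical Decision Functions*. Wiley, 1950.
11. E. Hansen and S. Zilberstein. Monitoring and control of anytime algorithms: a dynamic programming approach. *Artif. Intell.* 126, 2001.
12. U. Krengel and L. Sucheston. Semiamarts and finite values. *Bull. Amer. Math. Soc.* 83, 1977.
13. E. S. Page. Continuous inspection schemes. *Biometrika* 41, 1954.
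14. G. Barzilai, O. Shamir and M. Zamani. Are convex optimization curves convex? arXiv:2503.10138, 2025.
15. O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* 29, 1991.
16. G. Beretta, T. Cesari, R. Colomboni and A. Paudice. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.
17. O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
18. N. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
19. J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.

## Appendix: Proof of Theorem 3.4

Put $\delta:=\sqrt{c/\eta_T}\le\sigma$. This is the slope at which an iteration at time $T$ exactly pays for itself.

All instances start at $x_1=0$ and use $g_t=f'(x_t)+\xi_t$, where $f'$ is the right derivative. For an integer $h$ chosen below, the $\xi_t$ are independent $N(0,\sigma^2)$ variables when $T\le t<T+2h$, and are zero otherwise. All slopes will have magnitude at most $5\sigma/4$, so Assumption 1.2 holds with $G=4\sigma$.

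We treat small and moderate $\alpha$ separately. The first argument shows that ignorance of $f$ forces the stated regret, even against a deterministic comparison time. The second shows that ignorance of future noise forces it, even when $f$ is known.

### A.1 Small $\alpha$

Suppose $K:=\log(1/\alpha)/20\ge256$. Define
$$h:=\begin{cases}T,&\gamma=0,\\ \big\lfloor(T^2\nu_0/(80c))^{1/3}\big\rfloor,&\gamma>0,\end{cases}\qquad\theta:=\sqrt{\frac{\nu_0}{20ch}}.$$
Then $\theta^2\delta^2h=K\sigma^2$. For large $C_0$ we have $1\le h\le T$ and $\theta\le1/4$. Moreover $\eta_T\le(1+\theta)\eta_{T+2h}$, because $2h/T\le\theta$ when $\gamma>0$. The quantity $\theta ch/2=\sqrt{\nu_0ch/80}$ has the order claimed in the theorem.

Set $a:=(1+\theta)\delta$, $a':=(1-2\theta)\delta$ and $\zeta:=\theta\delta\eta_Th/8$. Let
$$z_1:=aS(1,T),\qquad z_2:=z_1+aS(T,T+2h)+2\zeta.$$
Consider the convex objectives
$$f_0(x):=a(z_2-x)^+,\qquad f_1(x):=a'(z_2-x)^++(a-a')(z_1-x)^+,$$
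and denote the corresponding laws by $\mathbb P_0$ and $\mathbb P_1$. Under both, $x_T=z_1$ and $L_t$ decreases on $[1,T]$. Thus $cT\le\mathrm{OPT}\le L_T\le5cT$.

Let $A$ be the event that $|x_t-z_1-aS(T,t)|\le\zeta$ for all $T\le t\le T+2h$. On $A$, these iterates lie to the left of $z_2$. Kolmogorov's inequality gives
$$\mathbb P_0(A)\ge1-\frac{2h\eta_T^2\sigma^2}{\zeta^2}=1-\frac{128}K\ge\frac12.$$

*On $A$, stopping by time $T+h$ is costly for $f_0$.* We have $\eta_ra^2\ge(1+\theta)c$ for $r\le T+2h$. Hence, for every $t\le T+h$,
$$L_t-L_{T+2h}\ge\theta ch-2a\zeta\ge\theta ch/2.$$

*On $A$, stopping later is costly for $f_1$.* We have $\eta_raa'\le(1-\theta)c$ for $r\ge T$. Also $f_1(x)\ge a'(z_2-x)$, with equality at $z_1$. For $T+h<t\le T+2h$ this gives
$$L_t-L_T\ge\theta c(t-T)-a'\zeta\ge\theta ch/2.$$
For $t>T+2h$, nonnegativity of $f_1$ gives $L_t-L_T\ge2ch-a'(z_2-z_1)\ge\theta ch$.

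If $\mathbb P_0(A\cap\{\tau'\le T+h\})\ge1/4$, then $f_0$ is the required instance. Otherwise $E:=A\cap\{\tau'>T+h\}$ has $\mathbb P_0(E)\ge1/4$. Given the past, the mean gradients under the two laws differ by at most $3\theta\delta$. The likelihood ratio $\Lambda=d\mathbb P_0/d\mathbb P_1$ of $g_1,\dots,g_{T+2h-1}$ therefore satisfies
$$\mathbb E_1\Lambda^2\le\exp\big(2h(3\theta\delta)^2/\sigma^2\big)=e^{18K}.$$
By Cauchy–Schwarz,
$$\mathbb P_1(E)\ge\mathbb P_0(E)^2e^{-18K}\ge\alpha^{9/10}/16>\alpha.$$
In this case $f_1$ is the required instance.

### A.2 Moderate $\alpha$

If $K<256$, then $\nu_0$ and $\eta_T\sigma^2$ agree up to a universal constant. Set
$$h:=\begin{cases}T,&\gamma=0,\\ \big\lfloor(T^2\eta_T\sigma^2/(1600c))^{1/3}\big\rfloor,&\gamma>0,\end{cases}\qquad\omega:=\sigma\sqrt{c\eta_Th}.$$
It suffices to force regret $\omega/5$ with probability greater than $1/25$. For large $C_0$ we have $1\le h\le T$, $\eta_{T+2h}\ge0.99\eta_T$ and $ch\ge500\eta_T\sigma^2$.

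Take $f(x):=\delta(z-x)^+$ with $z:=\delta S(1,T)+4\delta\eta_Th$. The loss is nonincreasing before $T$ and nondecreasing after $T+2h$. Hence $cT\le\mathrm{OPT}\le L_T\le5cT$, and we may assume that $T\le\tau'\le T+2h$.

Let $Y_t:=\delta\sum_{r=T}^{t-1}\eta_r\xi_r$. By Kolmogorov's inequality, the iterates reach $z$ by time $T+2h$ with probability at most $\eta_T\sigma^2/(2ch)\le0.001$. Outside this exceptional event, for $T\le t\le T+2h$,
$$L_t-L_T-Y_t=c\sum_{r=T}^{t-1}\Big(1-\frac{\eta_r}{\eta_T}\Big)\in[0,\,0.1\omega].$$
Indeed, this expression vanishes when $\gamma=0$, and it is at most $4ch^2/T\le0.1\omega$ otherwise. There are now two situations.

- If $\tau'\le T+h$, then $Y_{T+2h}-Y_{\tau'}$ is conditionally a centered Gaussian with standard deviation at least $0.99\omega$. It is at most $-0.3\omega$ with conditional probability at least $0.38$.
- If $\tau'>T+h$ and $Y_{T+h}\ge1.2\omega$, then Lévy's maximal inequality shows that $Y_t\ge0.2\omega$ throughout $[T+h,T+2h]$ with conditional probability at least $0.68$.

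Outside the exceptional event, the first outcome gives $L_{\tau'}-L_{T+2h}\ge\omega/5$, and the second gives $L_{\tau'}-L_T\ge\omega/5$. The two situations cover the event $\{Y_{T+h}\ge1.2\omega\}$, which has probability at least $0.11$. The regret is therefore at least $\omega/5$ with probability at least $0.38\cdot0.11-0.001>1/25$. ∎
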